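\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbY}{\mathbb{Y}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bs}{\bar{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
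\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Dual Averaging With Non-Strongly-Convex Prox-Functions:\\ A Short Proof of the Primal-Dual Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao (2025) proved an $O(1/k)$ primal-dual rate for dual averaging on $\min_x f(\A x)+h(x)$, where $f$ is convex and Lipschitz, the prox-function $h$ is strongly convex only on the convex compact subsets of its domain, and the domains of $f^*$ and $h^*$ satisfy an inclusion. We give a short, self-contained proof under the same assumptions, with the constant $8$ replaced by $2$. It rests on two observations. All sub-problem solutions lie in a bounded part of one sub-level set of $h$, and the progress of an iteration is the sum of two inequalities for the Lagrangian, one in each variable. The argument needs no estimate sequence and no continuity or Lipschitz property of $\nabla h^*$. It also proves Zhao's two theorems on dual averaging with dual monotonicity, where one weighted average replaces the usual recursion lemma.
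\end{abstract}

\section{Introduction}

We study the dual averaging (DA) method of Nesterov~\cite{Nes09} on the problem
\begin{equation}
{\min}_{x\in\bbX}\;\{P(x):=f(\A x)+h(x)\}. \tag{P}\label{eq:P}
\end{equation}
Here $\bbX$ and $\bbY$ are finite-dimensional normed spaces, $\A:\bbX\to\bbY^*$ is linear, and
\begin{itemize}
\item $f:\bbY^*\to\bbR$ is convex and $L$-Lipschitz,
\item $h:\bbX\to\bbR\cup\{+\infty\}$ is proper, closed and convex.
\end{itemize}
Written as a minimization, the Fenchel dual of~\eqref{eq:P} is
\begin{equation}
D_*:={\inf}_{y\in\bbY}\;\{D(y):=h^*(-\A^*y)+f^*(y)\}, \tag{D}
\end{equation}
and $P(x)+D(y)$ is the primal-dual gap. The method, stated in Algorithm~\ref{algo:DA}, uses $h$ as its prox-function. We fix the parameters
\begin{equation}
\alpha_k:=k+1,\qquad \beta_k:=\sum_{i=0}^{k-1}\alpha_i=\frac{k(k+1)}{2},\qquad \tau_k:=\frac{\alpha_k}{\beta_{k+1}}=\frac{2}{k+2},\qquad k\ge0. \label{eq:step}
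\end{equation}

\begin{algorithm}[t]
\caption{Dual Averaging}\label{algo:DA}
{\bf Input}: $x^{-1}\in\bbX$\\
{\bf Pre-start}: $g^{-1}\in\partial f(\A x^{-1})$, \ $x^0\in\argmin_x\,\ip{g^{-1}}{\A x}+h(x)$, \ $s^0:=0$\\
{\bf At iteration $k\ge0$}:
\begin{enumerate}
\item Take $g^k\in\partial f(\A x^k)$ and set $s^{k+1}:=s^k+\alpha_kg^k$
\item Take $x^{k+1}\in\argmin_x\,\ip{s^{k+1}}{\A x}+\beta_{k+1}h(x)$
\end{enumerate}
\end{algorithm}

For strongly convex $h$, the $O(1/k)$ rate of this method goes back to Bach~\cite{Bach15} and Grigas~\cite{Grigas16}. Zhao~\cite[Theorem~3.1]{Zhao25} extended it to prox-functions such as $-\sum_i\ln x_i$, which are strongly convex only on convex compact subsets of their domains.

Two proofs of Zhao's theorem are available. Both begin by showing that $h^*$ is continuously differentiable on $\inter\dom h^*$, in order to confine the iterates to a compact set. The proof in~\cite[Section~3]{Zhao25} then builds an estimate sequence and bounds its minima from above and below. The proof outlined in~\cite[Section~8]{Zhao25} instead shows that $\nabla h^*$ is Lipschitz on the relevant set, and applies the theory of the Frank-Wolfe (FW) method to the dual. This suggests a question:
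\begin{center}
\emph{Can the rate be obtained directly, by comparing the solutions of two consecutive sub-problems?}
\end{center}
We show that it can. The only regularity of $h^*$ that we need is local boundedness in the interior of its domain, which every proper convex function has.

\subsection{Main Contributions}

\begin{enumerate}
\item We prove~\cite[Theorem~3.1]{Zhao25} in full, including that the algorithm is well-defined and that the modulus in the bound is positive (Theorem~\ref{thm:main}). The complete proof consists of Lemma~\ref{lem:local}, Lemma~\ref{lem:step} and one telescoping sum. No result of~\cite{Zhao25}, FW theorem or regret bound is invoked.
\item From the same two lemmas we derive one statement (Theorem~\ref{thm:mono}) that contains both convergence theorems for DA with dual monotonicity~\cite[Theorems~4.1 and~4.2]{Zhao25}. To bound the best gap, we average all the gaps with weights $\alpha_i^2$. This avoids the customary splitting of the iterations into two blocks.
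\end{enumerate}
The contribution lies in the proofs. The recursion that we telescope, and the constant $2$ that it yields, are classical for FW. Section~\ref{sec:compare} lists the steps that are removed, and Section~\ref{sec:related} gives the origins of those that remain.

\subsection{Notations}

We write $\norm{\cdot}$ for the norms of $\bbX$ and $\bbY$, $\norm{\cdot}_*$ for their dual norms, and $\psi^*(u):=\sup_x\ip{u}{x}-\psi(x)$ for the conjugate of $\psi$, which is closed and convex. Diameters and distances in $\bbX^*$ refer to $\norm{\cdot}_*$, and $a_+:=\max\{a,0\}$. We use two textbook facts about a proper convex function $\psi$. It is continuous on $\inter\dom\psi$~\cite[Theorem~10.1]{Rock70}. It satisfies the Fenchel-Young inequality $\psi(x)+\psi^*(u)\ge\ip{u}{x}$, with equality if and only if $u\in\partial\psi(x)$~\cite[Theorem~23.5]{Rock70}. In particular, subgradients of $f$ lie in $\dom f^*$, and $P(x)+D(y)\ge0$ for all $x$ and $y$.

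\section{Assumptions and Their Implications}\label{sec:assump}

We call $h$ \emph{$\mu$-strongly convex} on a nonempty convex set $\calS\subseteq\dom h$ if
\begin{equation}
h((1-\lambda)x+\lambda x')\le(1-\lambda)h(x)+\lambda h(x')-\frac{\mu}{2}\lambda(1-\lambda)\norm{x'-x}^2,\quad\forall\,x,x'\in\calS,\ \lambda\in(0,1). \label{eq:sc}
\end{equation}
Let $\mu_\calS\ge0$ be the largest such $\mu$, with $\mu_\calS:=1$ if $\calS$ is a singleton. Define
\[
\calU:=-\A^*(\cl\dom f^*).
\]
If $\norm{y}>L$, then $f^*(y)\ge\sup_z\ip{y}{z}-L\norm{z}_*-f(0)=+\infty$. Hence the nonempty convex set $\calU$ is compact. The following assumptions are those of~\cite{Zhao25}.

\begin{assump}\label{as:h}
$\mu_\calS>0$ for every nonempty convex compact set $\calS\subseteq\dom h$.
\end{assump}

\begin{assump}\label{as:U}
$\calU\subseteq\inter\dom h^*$.
\end{assump}

For $u\in\bbX^*$ and $\calW\subseteq\bbX^*$, we collect the sub-problem solutions in the sets
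\[
\calX(u):={\argmin}_{x\in\bbX}\;h(x)-\ip{u}{x}\qquad\text{and}\qquad \calS(\calW):=\conv\textstyle\bigcup_{u\in\calW}\calX(u).
\]
Our first observation is that Assumption~\ref{as:h} need not be applied to $\calS(\calW)$ itself. A larger set will do, and there is one whose compactness is evident.

\begin{lemma}\label{lem:local}
Under Assumption~\ref{as:h}, let $\calW\subseteq\inter\dom h^*$ be nonempty and compact. Then $\calX(u)\ne\emptyset$ for all $u\in\calW$, and $\mu_{\calS(\calW)}>0$.
\end{lemma}

\begin{proof}
By compactness and continuity, there are $\epsilon,M>0$ such that $|h^*(u+w)|\le M$ whenever $u\in\calW$ and $\norm{w}_*\le\epsilon$. For $u\in\calW$, the Fenchel-Young inequality at $u+w$ gives
\begin{equation}
h(x)-\ip{u}{x}\ge{\max}_{\norm{w}_*\le\epsilon}\,\ip{w}{x}-M=\epsilon\norm{x}-M,\quad\forall\,x\in\bbX. \label{eq:coercive}
\end{equation}
The left side is thus closed and coercive, so it attains its minimum, which is $-h^*(u)\le M$. Any minimizer $x$ therefore satisfies
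\[
\norm{x}\le R:=2M/\epsilon\qquad\text{and}\qquad h(x)\le M+R\,{\max}_{u'\in\calW}\norm{u'}_*.
\]
Since $h$ is closed and convex, these two inequalities define a convex compact subset of $\dom h$. It contains $\calS(\calW)$, and by Assumption~\ref{as:h}, $h$ has a positive modulus on it.
\end{proof}

\begin{remark}[Agreement with the notation of~\cite{Zhao25}]\label{rmk:notation}
For $u\in\calW$, the set $\calX(u)$ is a singleton, since by~\eqref{eq:sc} the midpoint of two distinct minimizers would have a smaller value. Also $\calX(u)=\partial h^*(u)$, and a convex function is differentiable wherever it has exactly one subgradient~\cite[Theorems~23.5 and~25.1]{Rock70}. So $\calS(\calW)=\conv(\nabla h^*(\calW))$, which is how this set is written in~\cite{Zhao25}. The proofs below do not use this identity.
\end{remark}

Our second observation concerns a single step.

\begin{lemma}\label{lem:step}
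Let $y\in\dom f^*$, $x\in\calX(-\A^*y)$, $g\in\partial f(\A x)$ and $\tau\in[0,1]$. Let $y':=(1-\tau)y+\tau g$ and $x'\in\calX(-\A^*y')$. If $h$ is $\mu$-strongly convex on the segment $[x,x']$ with $\mu>0$, then
\begin{equation}
D(y')\le(1-\tau)D(y)-\tau P(x)+\frac{\tau^2\delta^2}{2\mu},\qquad\text{where }\ \delta:=\norm{\A^*(g-y)}_*. \label{eq:onestep}
\end{equation}
\end{lemma}

\begin{proof}
Consider the Lagrangian $\Phi(\xi,\eta):=h(\xi)+\ip{\eta}{\A\xi}-f^*(\eta)$. The choices of $x$, $x'$ and $g$ say that
\[
\Phi(x,y)=-D(y),\qquad\Phi(x',y')=-D(y'),\qquad\Phi(x,g)=P(x),
\]
and these values are finite. Put $t:=\norm{x'-x}$. As $x$ minimizes $\Phi(\cdot,y)$, inequality~\eqref{eq:sc} gives $\Phi(x',y)-\Phi(x,y)\ge(1-\lambda)\mu t^2/2$ for all $\lambda\in(0,1)$, and hence also for $\lambda=0$. Therefore
\begin{align}
\Phi(x',y')-\Phi(x,y')&=\Phi(x',y)-\Phi(x,y)+\tau\ip{g-y}{\A(x'-x)}\ge\frac{\mu t^2}{2}-\tau\delta t\ge-\frac{\tau^2\delta^2}{2\mu}, \label{eq:inx}\\
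\Phi(x,y')&\ge(1-\tau)\Phi(x,y)+\tau\Phi(x,g), \label{eq:iny}
\end{align}
where~\eqref{eq:iny} is the concavity of $\Phi(x,\cdot)$. The sum of~\eqref{eq:inx} and~\eqref{eq:iny} is~\eqref{eq:onestep}.
\end{proof}

\section{Convergence Rate Analysis of Algorithm~\ref{algo:DA}}

Let $\bar\calS:=\calS(\calU)$ and $\bs^0:=g^{-1}$. For $k\ge1$, define
\[
\bs^k:=s^k/\beta_k,\qquad\bar x^k:=(1/\beta_k)\textstyle\sum_{i=0}^{k-1}\alpha_ix^i,\qquad\tilde x^k\in{\argmin}_{x\in\{x^0,\ldots,x^{k-1}\}}P(x).
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:h} and~\ref{as:U}, we have $\mu_{\bar\calS}>0$. For every $x^{-1}\in\bbX$, Algorithm~\ref{algo:DA} is well-defined and
\begin{equation}
\max\{P(\bar x^k),P(\tilde x^k)\}+D(\bs^k)\le\frac{2\diam(\calU)^2}{\mu_{\bar\calS}\,(k+1)},\quad\forall\,k\ge1. \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:step}, the algorithm reads
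\[
x^k\in\calX(-\A^*\bs^k),\qquad g^k\in\partial f(\A x^k),\qquad\bs^{k+1}=(1-\tau_k)\bs^k+\tau_kg^k,\qquad k\ge0.
\]
Each $\bs^k$ is a convex combination of subgradients of $f$, so $\bs^k\in\dom f^*$ and $-\A^*\bs^k\in\calU$. Lemma~\ref{lem:local} with $\calW=\calU$ shows that each $x^k$ exists in turn, and that $\mu_{\bar\calS}>0$. By definition, $x^k\in\bar\calS$.

Put $C:=\diam(\calU)^2/\mu_{\bar\calS}$. Apply Lemma~\ref{lem:step} to iteration $i$, with $\mu=\mu_{\bar\calS}$ and $\delta\le\diam(\calU)$, and multiply by $\beta_{i+1}$. Since $\beta_{i+1}\tau_i^2/2=(i+1)/(i+2)\le1$, we get
\begin{equation}
\alpha_iP(x^i)+\beta_{i+1}D(\bs^{i+1})\le\beta_iD(\bs^i)+C. \label{eq:tele}
\end{equation}
Summing over $0\le i<k$ and using $\beta_0=0$ yields
\[
(1/\beta_k)\textstyle\sum_{i=0}^{k-1}\alpha_iP(x^i)+D(\bs^k)\le kC/\beta_k=2C/(k+1).
\]
The average on the left is at least $P(\tilde x^k)$, and by convexity it is at least $P(\bar x^k)$.
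\end{proof}

\subsection{Some Remarks on Theorem~\ref{thm:main} and Its Proof}\label{sec:compare}

First, by Remark~\ref{rmk:notation}, each sub-problem has a unique solution and $\bar\calS=\conv(\nabla h^*(\calU))$. Thus~\eqref{eq:main} is the bound of~\cite[Theorem~3.1]{Zhao25}, with the same set and the same modulus, and with $2$ in place of $8$.

Second, each of the three proofs has to show that the modulus is positive, and then derive an inequality that telescopes. The table records how this is done. The last column is the argument given above.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.12\textwidth}|p{0.27\textwidth}|p{0.27\textwidth}|p{0.19\textwidth}}
 & Proof in~\cite[Section~3]{Zhao25} & Proof through FW & This work\\\hline
Positive modulus &
$h$ is strictly convex and the sub-problems are coercive; so $h^*$ is differentiable; so $\nabla h^*$ is continuous; so $\nabla h^*(\calU)$ and its convex hull are compact \cite[Lemmas~2.1, 2.2]{Zhao25} &
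The same chain of steps &
Inequality~\eqref{eq:coercive}\\\hline
Inequality to be summed &
Define an estimate sequence; bound its minima below by two strong convexity inequalities; bound them above by a separate conjugate computation &
Show that $\nabla h^*$ is Lipschitz on $\calU$ \cite[Lemma~4.2]{Zhao25}; integrate to get the descent inequality; identify the FW gap with the duality gap \cite{Bach15,Pena19} &
Add~\eqref{eq:inx} and~\eqref{eq:iny}
\end{tabular}
\end{center}

Third, Assumption~\ref{as:h} was used only in the last sentence of the proof of Lemma~\ref{lem:local}. As an alternative to it, Zhao allows $h$ to be Legendre with a continuous positive definite Hessian on $\inter\dom h$. In that case $\nabla h^*$ maps $\inter\dom h^*$ continuously into $\inter\dom h$~\cite[Theorem~26.5]{Rock70}. So $\calS(\calW)$ is a compact subset of $\inter\dom h$, on which the Hessian is uniformly positive definite. Lemma~\ref{lem:local} and both of our theorems therefore hold in that case too.

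\section{Convergence Rate Analysis of DA With Dual Monotonicity}

When Assumption~\ref{as:U} fails, a sub-problem of Algorithm~\ref{algo:DA} may have no solution. For this situation Zhao proposed Algorithm~\ref{algo:MDA}, which accepts a step only if it lowers $D$, together with the following assumption.

\begin{assump}\label{as:open}
The set $\dom h^*$ is open.
\end{assump}

\begin{algorithm}[t]
\caption{Dual Averaging With Dual Monotonicity~\cite{Zhao25}}\label{algo:MDA}
{\bf Input}: $\bs^0\in\dom D$\\
{\bf Pre-start}: $x^0\in\calX(-\A^*\bs^0)$, \ $g^0\in\partial f(\A x^0)$\\
{\bf At iteration $k\ge0$}:
\begin{enumerate}
\item Set $\hat s^k:=(1-\tau_k)\bs^k+\tau_kg^k$
\item If $D(\hat s^k)<D(\bs^k)$, set $\bs^{k+1}:=\hat s^k$, and take $x^{k+1}\in\calX(-\A^*\bs^{k+1})$ and $g^{k+1}\in\partial f(\A x^{k+1})$.\\
Otherwise, set $(\bs^{k+1},x^{k+1},g^{k+1}):=(\bs^k,x^k,g^k)$
\end{enumerate}
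\end{algorithm}

Following~\cite{Zhao25}, define
\[
\bar\calU:=\{-\A^*y:D(y)\le D(\bs^0)\}\qquad\text{and}\qquad\ell:=\max\{\norm{u-u'}_*:u\in\bar\calU,\ u'\in\calU\}.
\]
Since $D$ is closed and convex with bounded domain, $\bar\calU$ is a nonempty convex compact subset of $\calU\cap\dom h^*$. Let $\bar\calU(r)$ be the set of points within distance $r$ of $\bar\calU$. Let $\Delta$ be the distance from $\bar\calU$ to the boundary of $\dom h^*$, with $\Delta:=+\infty$ if that boundary is empty.

To treat Assumptions~\ref{as:U} and~\ref{as:open} together, call a pair $(\calV,K)$ \emph{admissible} if $\calV\subseteq\inter\dom h^*$ is convex and compact, $K\ge0$ is an integer, and
\begin{equation}
(1-\tau_K)\,\bar\calU+\tau_K\,\calU\subseteq\calV. \label{eq:adm}
\end{equation}

\begin{lemma}\label{lem:adm}
{\rm(i)} Under Assumption~\ref{as:U}, the pair $(\calU,0)$ is admissible.

{\rm(ii)} Under Assumption~\ref{as:open}, we have $\Delta>0$. For $0<r<\Delta$, the set $\bar\calU(r)$ is a convex compact subset of $\dom h^*$. If $\calV$ is any convex compact set with $\bar\calU(r)\subseteq\calV\subseteq\dom h^*$, then $(\calV,K)$ is admissible for $K=2\lceil(\ell/r-1)_+\rceil$.
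\end{lemma}

\begin{proof}
Part (i) holds because $\tau_0=1$. In (ii), $\Delta>0$ because $\bar\calU$ is a compact subset of the open set $\dom h^*$. The set $\bar\calU(r)$ is the sum of $\bar\calU$ and a closed ball, so it is convex and compact. A ball of radius $r<\Delta$ centered in $\bar\calU$ is connected and misses the boundary of $\dom h^*$, so it lies in $\dom h^*$. Finally, $\tau_K\ell\le r$ for the stated $K$, so the left side of~\eqref{eq:adm} lies in $\bar\calU(r)$.
\end{proof}

\begin{theorem}\label{thm:mono}
Under Assumption~\ref{as:h}, let $(\calV,K)$ be admissible. Then $\mu_{\calS(\calV)}>0$, Algorithm~\ref{algo:MDA} is well-defined, and $D(\bs^k)$ is non-increasing in $k$. Let $C:=\ell^2/\mu_{\calS(\calV)}$ and $\hat x^k\in\argmin_{x\in\{x^0,\ldots,x^k\}}P(x)$. For all $k>K$,
\begin{align}
P(\hat x^k)+D(\bs^k)&\le\frac{K(K+1)}{k(k+1)}\big(P(\hat x^K)+D(\bs^K)\big)+\frac{2(k-K)\,C}{k(k+1)}, \label{eq:mono1}\\
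\min_{K\le i<k}\big\{P(x^i)+D(\bs^i)\big\}&\le\frac{15(K+1)^2}{2(k-K)(k+K)}\big(D(\bs^K)-D_*\big)+\frac{15\,C}{k+K}. \label{eq:mono2}
\end{align}
\end{theorem}

\begin{proof}
By construction, $D(\bs^{i+1})=\min\{D(\bs^i),D(\hat s^i)\}$, so $u_i:=-\A^*\bs^i\in\bar\calU$. As $\bar\calU\subseteq\calU$, inclusion~\eqref{eq:adm} implies $\bar\calU\subseteq\calV$. Lemma~\ref{lem:local} with $\calW=\calV$ now shows that the algorithm is well-defined and $\mu_{\calS(\calV)}>0$.

For $i\ge K$, the point $-\A^*\hat s^i$ lies on the segment from $u_i$ to $(1-\tau_K)u_i-\tau_K\A^*g^i$, and hence in $\calV$. So Lemma~\ref{lem:step} applies with $y=\bs^i$, $y'=\hat s^i$, $\mu=\mu_{\calS(\calV)}$ and $\delta\le\ell$. Since $D(\bs^{i+1})\le D(\hat s^i)$, inequality~\eqref{eq:tele} holds for $i\ge K$ with the present $C$.

Put $p_i:=P(x^i)+D_*$ and $d_i:=D(\bs^i)-D_*$, which are finite and nonnegative by weak duality. Summing~\eqref{eq:tele} and using $\sum_{i=K}^{j-1}\alpha_i=\beta_j-\beta_K$ gives
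\begin{equation}
\textstyle\sum_{i=K}^{j-1}\alpha_ip_i+\beta_jd_j\le\beta_Kd_K+(j-K)C,\quad\forall\,j>K. \label{eq:master}
\end{equation}
By the definition of $\hat x^k$, we have $\beta_k(P(\hat x^k)+D_*)\le\beta_K(P(\hat x^K)+D_*)+\sum_{i=K}^{k-1}\alpha_ip_i$. Adding~\eqref{eq:master} with $j=k$ and dividing by $\beta_k$ proves~\eqref{eq:mono1}.

For $j\le k$, the right side of~\eqref{eq:master} is at most $B:=\alpha_K^2d_K/2+(k-K)C$. Hence $\sum_{i=K}^{k-1}\alpha_ip_i\le B$, and $\alpha_j^2d_j\le4\beta_jd_j\le4B$ for $K<j<k$. Also $\alpha_K^2d_K\le2B$. As $\alpha_i\le k$ for $i<k$, we obtain
\[
\sum_{i=K}^{k-1}\alpha_i^2(p_i+d_i)\le kB+4(k-K)B\le5kB,\qquad\text{while}\qquad\sum_{i=K}^{k-1}\alpha_i^2\ge\frac{k^3-K^3}{3}\ge\frac{k(k^2-K^2)}{3}.
\]
So the $\alpha_i^2$-weighted average of the gaps $p_i+d_i$ is at most $15B/(k^2-K^2)$, which is the right side of~\eqref{eq:mono2}.
\end{proof}

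\begin{remark}[Recovering the statements in~\cite{Zhao25}]
Take $\calV$ as in Lemma~\ref{lem:adm}(ii), and let $K$ be the least integer for which $(\calV,K)$ is admissible. This is the index $K_{\calV(r)}$ of~\cite{Zhao25}, and the lemma bounds it by $2\lceil(\ell/r-1)_+\rceil$. Theorem~\ref{thm:mono} then gives~\cite[Theorem~4.1]{Zhao25}. The pair $(\calU,0)$ gives~\cite[Theorem~4.2]{Zhao25}. In both cases~\eqref{eq:mono1} is the bound stated there, and~\eqref{eq:mono2} has the constants $15/2$ and $15$ in place of $12$ and $26$.
\end{remark}

\section{Related Work}\label{sec:related}

The assumptions, Algorithm~\ref{algo:MDA}, the geometry in Lemma~\ref{lem:adm} and the form of the bounds come from Zhao~\cite{Zhao25}. Our proofs also draw on three other lines of work.

\subsection{Frank-Wolfe methods}

For globally strongly convex $h$, Bach~\cite[Section~4]{Bach15} derived~\eqref{eq:onestep} from the smoothness of $h^*$. Its summation with the weights~\eqref{eq:step} is standard~\cite{Bach15,FG16}. Pe\~na~\cite[Corollaries~2 and~4]{Pena19} bounded the gap in~\eqref{eq:main} by Bregman distances of $h^*$, and obtained the rate $2C/(k+2)$ when $h^*$ has relative curvature constant $C$. To apply that result here one must first bound the curvature, which takes the regularity steps listed in Section~\ref{sec:compare}.

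When $f^*$ is an indicator function, Algorithm~\ref{algo:MDA} is, up to tie-breaking, the monotonic FW method of Carderera, Besan\c{c}on and Pokutta~\cite{CBP21} applied to the dual. Their analysis for generalized self-concordant objectives also begins with a waiting phase. The best-gap bounds in~\cite{Jaggi13,Bach15,CBP21}, in~\cite[Lemma~4.3]{Zhao25} and recently in~\cite{Zhao26} first bound the sub-optimality, and then sum the recursion a second time over a final block of iterations. The average used for~\eqref{eq:mono2} needs only~\eqref{eq:master}. We have not seen it used for this purpose.

\subsection{Online learning and lower models}

Abernethy and Wang~\cite{AW17} interpreted FW as a game in which one player follows the leader and the other plays a best response; see also~\cite{WAL21}. Our use of $\Phi$ follows this viewpoint. Inequality~\eqref{eq:inx}, which combines quadratic growth with completing a square, is the familiar stability estimate for follow-the-leader methods~\cite{McMahan17}. The same device appears inside the estimate-sequence proof of~\cite{Zhao25}. Adding~\eqref{eq:iny} to it at once makes regret bounds and their conversion to a gap unnecessary. Primal-dual analyses of DA through aggregated lower models, under global strong convexity, are given in~\cite{GL23,BL26}.

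\subsection{Local duality in convex analysis}

Inequality~\eqref{eq:coercive} is the classical argument of Moreau and Rockafellar that $h-\ip{u}{\cdot}$ is coercive for $u\in\inter\dom h^*$. Zhao uses this fact at one point $u$ at a time. Keeping its constants uniform over $\calW$ is what lets us bypass the continuity of $\nabla h^*$. The general relation between local strong convexity and local Lipschitz continuity of the conjugate's gradient is studied by Goebel and Rockafellar~\cite{GR08}.

\section{Concluding Remarks}

The proof separates the two roles of the assumptions. Lemma~\ref{lem:local} supplies the iterates and a uniform modulus, while Lemma~\ref{lem:step} uses strong convexity on one segment only. If we keep the data of each step when summing, the proof of Theorem~\ref{thm:main} gives
\[
\max\{P(\bar x^k),P(\tilde x^k)\}+D(\bs^k)\le\frac{2}{k(k+1)}\sum_{i=0}^{k-1}\frac{\norm{\A^*(g^i-\bs^i)}_*^2}{\mu_{[x^i,x^{i+1}]}}.
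\]
Under Assumption~\ref{as:h}, this holds for any run of Algorithm~\ref{algo:DA} whose sub-problems have solutions. Assumption~\ref{as:U} serves only to guarantee those solutions and to bound the summands uniformly.

\end{document}
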